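# Infinite Ergodic MDPs Admit Self-Optimising Policies up to a Logarithmic Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Legg and Hutter showed that one policy learns to act optimally in every finite ergodic Markov decision process (MDP). We ask how far this extends to countably many states, with bounded rewards and a finite number $A\ge2$ of actions. Suppose that after any $n$ cycles, for large $n$, a fixed finite set of states can be regained in expected time $\rho(n)$, where $\rho$ is integer valued, non-decreasing and sublinear. We prove that the class of all such ergodic MDPs admits a self-optimising policy if

$$\sum_{n}\prod_{m=1}^{n}\Big(1-\big(1-\tfrac1A\big)A^{-\rho(m)}\Big)<\infty .$$

The condition is also necessary, provided $\rho(n)\ge\frac23\log_An$ for large $n$. The boundary is sharp to a single cycle: for $A\ge3$, recovery time $\lfloor\log_An\rfloor$ permits learning and $\lfloor\log_An\rfloor+1$ does not. For deterministic MDPs the exact criterion is $\sum_nA^{-\rho(n)}=\infty$. With hidden states and observed rewards, recovery time $\lceil\alpha\log_A(n+2)\rceil$ allows the best pathwise long run average reward to be learned if and only if $\alpha<1$.

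## 1 Introduction

In an ergodic environment every mistake can be undone, so one expects that an agent can afford to experiment until it behaves optimally. Legg and Hutter [12, Theorem 7.1], building on [8], confirmed this for finite MDPs. With infinitely many states there is a new difficulty. The agent may reach states that it has never seen, and while it guesses at the way back it may be carried still further away. What matters then is how quickly mistakes can be undone.

In this paper we show that the critical recovery time after $n$ cycles is logarithmic in $n$, and we locate it by a series test (Theorem 8.1). The positive half contains the theorem of Legg and Hutter. It assumes no parametric model and no bound on the number of successors of a state, and it allows policies that drift off to infinity. The negative half shows that their theorem fails badly if the word "finite" is simply deleted. We then treat deterministic MDPs (Theorem 8.3) and hidden states (Theorem 9.4).

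Later work on finite MDPs has found the optimal rates of learning [2, 3, 9, 17]. These bounds depend on the number of states and do not apply when it is infinite. Our results are asymptotic and do not improve those rates. Work on infinite state spaces typically assumes a parametric model together with stability conditions [1, 7].

The closest result is that of Ryabko and Hutter [15]. They obtain a self-optimising policy for every *countable* class of value-stable environments, in which mistakes have sublinear cost. Our classes are uncountable, and sublinear recovery turns out to be far from sufficient. Even-Dar, Kakade and Mansour [6] use random actions as an approximate reset in finite connected partially observable MDPs. De Farias and Megiddo [4] compete with expert strategies that can recover from any history by themselves. For bounded recovery time, the existence of a self-optimising policy is close to what these two methods give. To our knowledge the threshold, and the criteria on either side of it, are new.

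We write $\mathbf P$ and $\mathbf E$ for probability and expectation, with a subscript for the starting state or the plan being followed. Unless we say otherwise, constants may depend on the environment. Our policies never use these constants.

## 2 Markov Decision Processes

The action space $\mathcal Y$ is finite, with $A\ge2$ elements. The perception space is $\mathcal X=\mathcal R\times\mathbb N$, where the set of rewards $\mathcal R\subset[0,1]$ is countable and contains $0$ and $1$. A policy chooses each action, possibly at random, on the basis of the history so far.

**2.1 Definition.** An **MDP** $\mu$ consists of a set of states $S\subseteq\mathcal X$, an initial state $x_0\in S$ and transition probabilities $\mu(x'|x,y)$. The agent is shown $x_0$. In cycle $t$ it chooses $y_t$, perceives $x_t\sim\mu(\cdot|x_{t-1},y_t)$ and receives the reward component $r_t$ of $x_t$. The MDP is **deterministic** if all transition probabilities are $0$ or $1$. It is **ergodic** if some policy visits every state infinitely often with probability 1.

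This is the notion of ergodicity in [8, 12]. It implies that every state can be reached from every other with positive probability.

**2.2 Definition.** The **depth** of a state is the least number of cycles in which it can be reached from $x_0$ with positive probability. Given a finite set $K\subseteq S$, the **recovery time** $D(x)$ is the infimum over policies of the expected number of cycles needed to enter $K$ from $x$. Thus $D=0$ on $K$ and $D\ge1$ elsewhere.

**2.3 Definition.** A **recovery function** is a non-decreasing function $\rho$ from the non-negative to the positive integers with $\rho(n)=o(n)$. The class $\mathcal M(\rho)$ consists of the ergodic MDPs for which there are a finite set $K$ and an integer $n_0$ such that

$$D(x)\le\rho(n)\qquad\text{whenever } n\ge n_0\text{ and }x\text{ has depth at most }n.$$

Only the values of $\rho$ at large $n$ matter. The agent is not told $K$, $n_0$ or how to recover. Taking $K=S$ shows that every finite ergodic MDP belongs to every $\mathcal M(\rho)$.

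Enlarging $K$ or $n_0$ preserves the condition. We therefore assume that $x_0\in K$ and that all states of $K$ have depth less than $n_0$. Conditioning on the first cycle, and using that $\mathcal Y$ is finite, we see that each $x\notin K$ has an action $y(x)$ with

$$\sum_{x'}\mu(x'|x,y(x))\,D(x')\le D(x)-1. \tag{1}$$

## 3 Expected Value

**3.1 Definition.** The **optimal value** $V_T$ is the supremum over all policies of $\mathbf E\sum_{t=1}^Tr_t$.

This benchmark may use full knowledge of $\mu$, and a different policy for each $T$.

**3.2 Definition.** A policy is **self-optimising** in $\mu$ if, with probability 1,

$$\frac1T\Big(V_T-\sum_{t=1}^Tr_t\Big)\longrightarrow0 .$$

A class **admits** a self-optimising policy if one policy is self-optimising in all its members.

By bounded convergence, the expected average reward then also approaches the optimum, which is the requirement in [12]. Our negative results rule out even this weaker property.

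## 4 Analysis of the Random Policy

Let $\pi^r$ choose every action uniformly at random. In this section we bound the time that it takes to find its way back. Define

$$\lambda_m:=\Big(1-\frac1A\Big)A^{-\rho(m)},\qquad\beta(n):=\prod_{m=1}^n(1-\lambda_m).$$

Note that $\lambda_m$ is non-increasing and at most $\frac14$, and that $\beta(n)\to0$ if and only if $\sum_m\lambda_m=\infty$.

The first lemma is the key estimate. Exponentiating an optimal cost in order to study uncontrolled dynamics is a familiar device (see [16]). Here it gives the exact constant in $\lambda_m$.

**4.1 Lemma.** *Let $\mu\in\mathcal M(\rho)$ and $k\ge n_0$, and let $x$ have depth at most $k$. Under $\pi^r$, the time $H$ needed to enter $K$ satisfies*

$$\mathbf P_x(H>n)\le2\,\frac{\beta(k+n)}{\beta(k)}.$$

**Proof.** Put $\phi:=A^{-D}$. Let $z\notin K$ have depth at most $m-1$, where $m\ge n_0$, and let $z'$ be the next state. With probability $1/A$ the action is $y(z)$. In that case (1) and Jensen's inequality show that $\phi(z')$ has mean at least $A\phi(z)$. After any other action $\phi(z')\ge A^{-\rho(m)}$, because $z'$ has depth at most $m$. Hence $\mathbf E\phi(z')\ge\phi(z)+\lambda_m$, and so

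$$\mathbf E\big(1-\phi(z')\big)\le(1-\lambda_m)\big(1-\phi(z)\big).$$

Let $G_n$ be the expectation of $1-\phi$ at time $n$ on the event $\{H>n\}$. As $1-\phi$ vanishes on $K$, we get $G_{n+1}\le(1-\lambda_{k+n+1})G_n$. Finally $G_0\le1$, and $1-\phi\ge\frac12$ outside $K$. □

Since the agent does not know $K$, we also need a bound for returns to $x_0$. Define

$$\gamma(t):=\sum_{i\ge1}i^{-4}\,\beta\big(\lfloor t/(4i^2)\rfloor\big),\qquad t=0,1,2,\dots$$

This function is positive, non-increasing and determined by $\rho$. It tends to zero if $\beta$ does. It is summable if $\beta$ is, because $\sum_t\gamma(t)=4\sum_ii^{-2}\sum_n\beta(n)$.

**4.2 Lemma.** *Let $\sum_m\lambda_m=\infty$ and $\mu\in\mathcal M(\rho)$. Let $\tau_0$ be the first positive time at which the state is $x_0$. There is a constant $C\ge1$ such that, under $\pi^r$,*

$$\mathbf P_z(\tau_0>t/2)\le C\gamma(t)\qquad\text{for all }z\in K\text{ and }t\ge0.$$

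**Proof.** Let $\sigma_1,\sigma_2,\dots$ be the gaps between successive visits to $K$. One cycle after such a visit the depth is at most $n_0$. By Lemma 4.1, given the past, each gap exceeds $n$ with probability at most $2\beta(n)/\beta(n_0)$. In particular all gaps are finite.

The successive visits to $K$ form a finite irreducible Markov chain. The number $N$ of gaps up to time $\tau_0$ therefore has a geometric tail, and $\mathbf P(N\ge i)\le C'i^{-4}$. Since $\sum_i1/(2i^2)<1$, the event $\tau_0>t/2$ requires $\sigma_i>t/(4i^2)$ for some $i\le N$. The event $N\ge i$ is decided before the $i$th gap begins, so summing over $i$ gives the result. □

## 5 Nearly Optimal Plans

An infinite MDP cannot be estimated completely in finite time. Our agent will instead compare round trips from $x_0$.

**5.1 Definition.** A **plan** is a triple $a=(n,k,f)$, where $1\le n\le k$ and $f$ is a partial map from histories of fewer than $k$ cycles to actions. A **trial** of $a$ starts at $x_0$. It plays the action that $f$ assigns to the history of the trial if there is one, and a uniformly random action otherwise. It ends at the first time $t\ge n$ at which the state is $x_0$. We write $\tau$ for its duration and $R\le\tau$ for its total reward. The plan is **finite** if $f$ has finite domain.

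There are countably many finite plans, and they can be listed without knowing $\mu$. Put $B_a:=\max\{kA^k,\,1/\gamma(2k)\}$, which is also known to the agent.

**5.2 Lemma.** *Under the assumptions of Lemma 4.2, every plan satisfies $\mathbf P_a(\tau>t)\le CB_a\gamma(t)$ for all $t\ge0$.*

**Proof.** For $t<2k$ the right side is at least 1, so let $t\ge2k$. The event $\tau>t$ implies that $x_0$ is not visited at times $k,\dots,t$. Under $\pi^r$, splitting according to the last visit before time $k$ shows that this has probability at most $k\,\mathbf P_{x_0}(\tau_0>t/2)\le kC\gamma(t)$. Following the plan multiplies the probability of any history by at most $A^k$. □

If $\beta$ is summable, then all trials have finite mean duration and we can define

$$g_a:=\frac{\mathbf E_aR}{\mathbf E_a\tau},\qquad g:=\sup\{g_a:a\text{ is a finite plan}\}.$$

We next show that nothing is lost by using finite plans. This needs an argument, because the random return at the end of a trial may take much longer than the trial's planned part.

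**5.3 Theorem.** *If $\sum_n\beta(n)<\infty$ and $\mu\in\mathcal M(\rho)$, then $\limsup_nV_n/n\le g$.*

**Proof.** Fix $n\ge n_0$ and let $k>n$. Consider the following plan. For $n$ cycles it follows a deterministic policy with expected reward at least $V_n-1$. It then plays the actions $y(x)$ of (1) until the state is in $K$ or cycle $k$ is complete. From then on it acts at random.

First suppose that the actions $y(x)$ were continued indefinitely, and let $H$ be the first time $t\ge n$ with $x_t\in K$. Put $\Delta_t:=\mathbf E[D(x_t);H>t]$ for $t\ge n$. As $x_t$ has depth at most $t$, we have $\Delta_n\le\rho(n)$, and (1) gives

$$\Delta_{t+1}\le\Delta_t-\mathbf P(H>t)\le\Big(1-\frac1{\rho(t)}\Big)\Delta_t .$$

Summing the first inequality gives $\mathbf EH\le n+\rho(n)$. Also $\mathbf P(H>k)\le\Delta_k$.

On the event $H>k$, Lemma 4.1 bounds the expected time that random play needs to enter $K$ by $2\sum_j\beta(j)/\beta(k)$. Now $\lambda_{t+1}\le2^{-\rho(t)}\le1/(2\rho(t))$ and $1-u\le(1-u/2)^2$. Therefore

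$$\frac{\mathbf P(H>k)}{\beta(k)}\le\frac{\rho(n)}{\beta(n)}\prod_{t=n}^{k-1}\frac{1-1/\rho(t)}{1-\lambda_{t+1}}\le\frac{\rho(n)}{\beta(n)}\prod_{t=n}^{k-1}\Big(1-\frac1{2\rho(t)}\Big).$$

This tends to zero as $k\to\infty$, because $\rho$ is sublinear. For large $k$, then, the switch to random play adds at most one cycle in expectation. From $K$, random play reaches $x_0$ in expected time at most a constant $C'$, by Lemma 4.2. Hence

$$g_a\ge\frac{V_n-1}{n+\rho(n)+1+C'}.$$

It remains to make the plan finite. Restrict $f$ to finite sets that increase to its domain. The densities of the resulting laws with respect to the law under $\pi^r$ converge pointwise and are bounded by $A^k$. By Lemma 5.2 for the empty map, $\tau$ is integrable under $\pi^r$. Dominated convergence shows that the ratios of these finite plans tend to $g_a$. So $g\ge g_a$, and we let $n\to\infty$. □

## 6 Convergence of Trial Averages

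The durations of trials need not have a finite variance, and their tails become heavier as larger plans are tried. The usual truncation proof of the strong law still works if large plans are admitted slowly enough.

Assume that $\gamma$ is summable, and define for $j\ge1$

$$\Gamma_j:=\sum_{t\ge j}\gamma(t),\qquad c_j:=\gamma(j)+\frac1{j^2}\sum_{t<j}(2t+1)\gamma(t).$$

Put also $\Gamma_0:=\sum_{t\ge0}\gamma(t)$. Exchanging the order of summation shows that $\sum_jc_j\le5\Gamma_0$. Let

$$b(j):=\min\Big\{j,\ \ 1/\Gamma_j,\ \ 1\Big/\sum_{i\ge j}c_i\Big\}^{1/2}.$$

Then $b$ is non-decreasing and unbounded. Moreover $b(j)\Gamma_j\to0$ and $\sum_jb(j)c_j\le2(\sum_jc_j)^{1/2}<\infty$.

**6.1 Lemma.** *Let $\sum_n\beta(n)<\infty$ and $\mu\in\mathcal M(\rho)$. Run successive trials, choosing each plan on the basis of the past. Suppose that the plan $a$ of trial $j$ satisfies $B_a\le b(j)$ for all $j$ beyond some fixed index. Let $W_j$ denote either the durations or the rewards of the trials. Then, with probability 1,*

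$$\sum_{j\le n}\big(W_j-\mathbf E[W_j\mid\text{past}]\big)=o(n).$$

**Proof.** We may discard the initial trials. Put $W_j':=\min\{W_j,j\}$. By Lemma 5.2, conditionally on the past,

$$\mathbf P(W_j\ne W_j')\le Cb(j)c_j,\qquad\mathbf E(W_j-W_j')\le Cb(j)\Gamma_j,\qquad\frac{\mathbf E(W_j')^2}{j^2}\le Cb(j)c_j .$$

The first bound and the Borel–Cantelli lemma show that eventually $W_j=W_j'$. The second shows that the difference of the conditional means tends to zero. By the third, the martingale with increments $(W_j'-\mathbf E[W_j'\mid\text{past}])/j$ is bounded in $L^2$ and so converges. Kronecker's lemma completes the proof. □

## 7 Combination Locks

We now build environments in which no agent can find its way back faster than $\pi^r$. Finite combination locks are a standard example of slow exploration (see [10]). Ours grow longer while the agent is inside, and never show it the same state twice during a visit.

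**7.1 Definition.** Let $\ell$ be a non-decreasing positive integer function. A **lock** has states $(m,q)$ with $1\le q\le\ell(m)$, all with reward 0, and entrance $(0,\ell(0))$. Each state has one action called its **key**. The key leads to $(m+1,q-1)$, or out of the lock if $q=1$. Every other action leads to $(m+1,\ell(m+1))$. States that cannot be reached from the entrance are omitted.

An informed agent leaves from $(m,q)$ in $q\le\ell(m)$ cycles. Now draw the keys independently and uniformly. During an agent's first visit every state is new. Whatever its policy, each action is then right with probability $1/A$, independently of the past. So the duration $\Theta$ of a first visit has a law that does not depend on the policy.

Extend the sequence of right and wrong actions to an infinite independent sequence. Let $E_0$ be the event that the first $\ell(0)$ actions are right. For $m\ge1$, let $E_m$ be the event that action $m$ is wrong and the next $\ell(m)$ are right. Their probabilities are $p_0=A^{-\ell(0)}$ and $p_m=(1-1/A)A^{-\ell(m)}$. Leaving by time $n$ requires one of $E_0,\dots,E_n$.

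The induction in the next proof is modelled on that of the Lovász local lemma [5].

**7.2 Lemma.** *Suppose that $\sum_n\beta(n)=\infty$ and that $\rho(n)\ge\frac23\log_An$ for large $n$. Then there is a lock with $\mathbf E\Theta=\infty$ and $\ell(m)\le\rho(\max\{m,n_0\})$ for some $n_0$ and all $m$.*

**Proof.** Write $\bar m:=\max\{m,n_0\}$ and take $\ell(m):=\min\{\rho(\bar m),\lceil2\log_A\bar m\rceil\}$. For large $n_0$ we have $p_m\le\bar m^{-2/3}$, and $p_m\le\lambda_m+m^{-2}$ for $m\ge1$. Let $\delta_n$ be the sum of the $p_j$ with $j\ge0$ and $n-\ell(n)\le j<n$. Then $\delta_n=O(\bar n^{-2/3}\log\bar n)$, uniformly in $n_0$. So $\sum_np_n\delta_n<\infty$, and for large $n_0$ all $p_n$ and $\delta_n$ are at most $\frac14$.

Let $w_n$ be the probability that none of $E_0,\dots,E_n$ occurs, with $w_n=1$ for $n<0$. The events $E_m$ with $m\le n-1-\ell(n)$ involve only actions before the $n$th, so they are jointly independent of $E_n$. Hence

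$$w_{n-1}-w_n\le p_n\,w_{n-1-\ell(n)}.$$

Assume inductively that $w_j\ge(1-2p_j)w_{j-1}$ for $0\le j<n$. Then $w_{n-1}\ge(1-2\delta_n)w_{n-1-\ell(n)}$, and therefore

$$w_n\ge\big(1-p_n(1+4\delta_n)\big)w_{n-1}\ge(1-2p_n)w_{n-1}.$$

This completes the induction. The numbers $p_n(1+4\delta_n)$ are at most $\frac12$ and exceed $\lambda_n$ by at most a summable sequence. Thus $\mathbf P(\Theta>n)\ge w_n\ge c\beta(n)$ for some $c>0$. □

One lock with infinite mean need not do lasting harm, since the agent may learn its keys. We arrange for the agent to keep meeting new ones.

**7.3 Theorem.** *Under the assumptions of Lemma 7.2, for every policy and every $\varepsilon>0$ there is an MDP in $\mathcal M(\rho)$ in which the policy's average reward tends to $0$ with probability 1, while another policy's average reward converges with probability 1 to at least $1-\varepsilon$. Each state of this MDP has finitely many successors.*

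**Proof.** The states are $x_0$, a ladder $z_1,z_2,\dots$, and $J_i$ copies of the lock for each rung $i$. Only $x_0$ has reward 1, and all other rewards are 0. Outside the locks, actions have no effect. From $x_0$ the system moves to $z_1$ with probability $\eta$ and otherwise stays. From $z_i$ it moves to $z_{i+1}$ with probability $\frac12$, and otherwise to the entrance of a uniformly chosen copy belonging to rung $i$. All exits lead to $x_0$.

Take $K=\{x_0\}$. Then $D(z_i)\le2+\ell(0)$, while a lock state $(m,q)$ has depth at least $m$ and $D\le\ell(m)$. Since $\rho$ is unbounded, the recovery condition holds for large $n$. An informed agent can aim at each state in turn, infinitely often, returning to $x_0$ in between. So the MDP is ergodic and lies in $\mathcal M(\rho)$ for every choice of keys. Always playing the key gives average reward $1/(1+\eta(2+\ell(0)))$, which is at least $1-\varepsilon$ for small $\eta$.

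Now draw all keys independently and uniformly. The durations $\Theta_1,\Theta_2,\dots$ of first visits to new copies are independent and distributed as $\Theta$. If one is infinite, the total reward is finite and there is nothing more to show. Successive excursions from $x_0$ leave the ladder at independent rungs, rung $i$ having probability $2^{-i}$. By the strong law there are increasing integers $M_i$, not depending on the $J_i$, such that with probability at least $1-2^{-i}$ both of the following hold:

- $\Theta_1+\dots+\Theta_k\ge4^ik$ for all $k\ge2^{-i-1}M_i$;
- for all $N\ge M_i$, at least $2^{-i-1}N$ of the first $N$ excursions leave at rung $i$.

Set $J_i:=2^iM_{i+1}^2$. With probability at least $1-2^{-i}$, no copy at rung $i$ is chosen twice in the first $M_{i+1}$ excursions.

By the Borel–Cantelli lemma, all these events hold for all large $i$. For $M_i\le N<M_{i+1}$, the first $N$ excursions then include at least $2^{-i-1}N$ first visits, and so last at least $2^{i-1}N$ cycles. The reward collected before excursion $N+1$ is a sum of independent geometric waiting times, and is $O(N)$ with probability 1. So the average reward tends to zero. By Fubini's theorem this holds with probability 1 for almost every fixed choice of keys. □

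## 8 Logarithmic Recovery Is the Threshold

We can now prove the main result.

**8.1 Theorem.** *Let $\rho$ be a recovery function.*

*(a) If $\sum_n\beta(n)<\infty$, then $\mathcal M(\rho)$ admits a self-optimising policy. One policy can be chosen to serve any given countable family of such functions $\rho$.*

*(b) If $\sum_n\beta(n)=\infty$ and $\rho(n)\ge\frac23\log_An$ for large $n$, then $\mathcal M(\rho)$ admits no self-optimising policy.*

The series converges whenever $\limsup\rho(n)/\log_An<1$. So the test is necessary and sufficient for every $\rho$ such that $\rho(n)/\log n$ has a finite or infinite limit. It leaves open only those oscillating $\rho$ that fail the test and yet drop below $\frac23\log_An$ infinitely often.

The idea for (a) is to treat the finite plans as arms of a bandit, admitted one at a time as in [11]. Search and utilise phases alternate as in [12]. There is a danger that is absent in the finite case: a plan may look good for a long time and then produce one enormous trial. No sample can exclude this. However, Lemma 5.2 bounds the tails of all plans by known quantities times a single unknown constant. The agent can therefore postpone each plan until it has lived long enough to absorb the risk.

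**Proof.** Part (b) is Theorem 7.3. For (a), list the finite plans as $a_1,a_2,\dots$ and put $B_e:=\max_{i\le e}B_{a_i}$. Choose integers $L_e\ge1$ with $B_e\Gamma_{L_e}\le1/e$, and let $m_e:=e^3L_e^2$. Then choose integers $u_e$ with

$$b(u_e)\ge B_{e+1},\qquad u_e\ge e\sum_{i\le e+1}i\,m_iB_i. \tag{2}$$

None of these numbers depends on $\mu$.

The policy runs in episodes $e=1,2,\dots$. In the search phase it makes $m_e$ trials of each of $a_1,\dots,a_e$. For each plan it records the sample means $\hat R$ of $\min\{R,L_e\}$ and $\hat\tau$ of $\min\{\tau,L_e\}$. In the utilise phase it makes $u_e$ trials of a plan that maximises $\hat R/\hat\tau$.

We first check that the selected plans become optimal. By Lemma 5.2, truncation changes each mean by at most $C/e$. By Hoeffding's inequality, each of the $2e$ sample means is within $1/e$ of its expectation except with probability $2\exp(-2e)$. With probability 1, all these estimates hold for all large $e$. Since $\hat\tau\ge1$ and $g_a\le1$, it follows that

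$$|\hat R/\hat\tau-g_a|\le2(C+1)/e$$

for every plan $a$ searched in episode $e$. Thus the ratio $g_a$ of the selected plan tends to $g$.

Now number all trials consecutively. Let trial $j$ have duration $\tau_j$ and reward $R_j$. Let its plan have mean duration $t_j\ge1$ and ratio $g_j$. The first condition in (2) allows us to apply Lemma 6.1, which gives

$$\sum_{j\le n}\tau_j=\sum_{j\le n}t_j+o(n),\qquad\sum_{j\le n}R_j=\sum_{j\le n}g_jt_j+o(n). \tag{3}$$

Suppose that trial $n$ lies in episode $e+1$, so that $n>u_e$. A plan $a$ has mean duration at most $CB_a\Gamma_0$. By the second condition in (2), the search trials so far contribute at most $C\Gamma_0n/e$ to $\sum_{j\le n}t_j$. Along the utilise trials $g_j\to g$. As $\sum_{j\le n}t_j\ge n$, we conclude from (3) that

$$\sum_{j\le n}R_j\Big/\sum_{j\le n}\tau_j\longrightarrow g .$$

Equation (3) also gives $\tau_n=t_n+o(n)\le C\Gamma_0b(n)+o(n)=o(n)$. An unfinished trial is therefore negligible, and $\frac1T\sum_{t\le T}r_t\to g$ with probability 1. Taking expectations shows that $\liminf V_T/T\ge g$. With Theorem 5.3 this gives $V_T/T\to g$, so the policy is self-optimising.

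For a countable family with functions $\gamma_1,\gamma_2,\dots$, use $\gamma:=\sum_i2^{-i}\gamma_i/\sum_t\gamma_i(t)$. This is positive, non-increasing and summable, and Lemma 4.2 holds for it in every class of the family, with a larger $C$. No other property of $\gamma$ was used. □

At the threshold, one cycle of recovery time decides the matter.

**8.2 Corollary.** *Let $c$ be an integer and let $\rho(n)=\lfloor\log_An\rfloor+c$ for large $n$. Then $\mathcal M(\rho)$ admits a self-optimising policy if and only if $c\le-1$ when $A=2$, and if and only if $c\le0$ when $A\ge3$.*

**Proof.** For large $j$, the $\lambda_m$ with $A^j\le m<A^{j+1}$ sum to $\kappa:=(A-1)^2A^{-c-1}$. As $\sum_m\lambda_m^2<\infty$, on this range $\beta$ is within constant factors of $\exp(-\kappa j)$. So $\beta$ is summable if and only if $\kappa>\ln A$. For $A=2$ we have $\kappa=2^{-c-1}$. For $A\ge3$ we have $\kappa>\ln A$ when $c=0$, and $\kappa<1<\ln A$ when $c=1$. □

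In a deterministic MDP a single trial settles the value of an action sequence. The agent can then afford returns of infinite mean duration, and the criterion becomes simpler. The threshold remains logarithmic.

**8.3 Theorem.** *For every recovery function $\rho$, the deterministic members of $\mathcal M(\rho)$ admit a self-optimising policy if and only if $\sum_nA^{-\rho(n)}=\infty$.*

**Proof.** Suppose that the series diverges, so that $\gamma(t)\to0$. Call a non-empty action sequence a loop if it leads from $x_0$ back to $x_0$. Let $g$ now be the supremum of the average rewards of loops. An optimal sequence of $n\ge n_0$ actions can be closed into a loop with $\rho(n)+O(1)$ further actions. Hence $\limsup V_n/n\le g$.

List all non-empty finite action sequences. Let $a_i$ be the plan that plays the $i$th sequence and then acts at random until it is at $x_0$. Choose $t_i$ with $B_{a_i}\gamma(t_i)\le2^{-i}$. In episode $i$ the policy makes one trial of $a_i$, and the actions played form a loop. It then repeats the best loop found so far, completing the last repetition, for at least $i(t_1+\dots+t_{i+1})$ cycles.

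By Lemma 5.2 and the Borel–Cantelli lemma, the $i$th trial lasts at most $t_i$ cycles for all large $i$. So the trials begun by time $T$ have total duration $o(T)$. This also bounds the length of an unfinished repetition. Every loop is eventually tried, so the average reward tends to $g$. As before, it follows that $V_T/T\to g$.

Suppose instead that the series converges, and let $\varepsilon>0$. Take a lock with $\ell(m)=\rho(\max\{m,n_0\})$. As the terms of the series are non-increasing, for large $n_0$ we have

$$\sum_mp_m\le(n_0+1)A^{-\rho(n_0)}+\sum_{m>n_0}A^{-\rho(m)}\le\varepsilon .$$

Let $x_0$ be the entrance. Let the exit lead to a state $z$ with reward 1, where one action stays and the others return to $x_0$. With $K=\{x_0,z\}$, this deterministic MDP lies in $\mathcal M(\rho)$, and $V_T/T\to1$. Under random keys, any policy leaves the lock with probability at most $\varepsilon$. So for some fixed keys it receives no reward at all with probability at least $1-\varepsilon$. □

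## 9 Hidden States

Finally we remove the assumption that the agent sees the state. It then cannot tell when it has recovered, and the trials of Section 5 are not available.

**9.1 Definition.** A **POMDP** has a countable set of hidden states, an initial state $s_0$ and probabilities $\mu(x,s'|s,y)$ of perceiving $x\in\mathcal X$ and moving to $s'$. The agent sees only the perceptions, which include the rewards. For $\alpha>0$, the class $\mathcal P_\alpha$ consists of the POMDPs whose hidden transitions satisfy Definition 2.3 with $\rho(n)=\lceil\alpha\log_A(n+2)\rceil$. The **pathwise value** is

$$g_*:=\sup\Big\{v:\ \text{some policy has }\liminf_T\frac1T\sum_{t\le T}r_t\ge v\text{ with positive probability}\Big\}.$$

The policies witnessing ergodicity and recovery may see the hidden state. Those defining $g_*$ may know $\mu$, but see only perceptions. Our benchmark in this section is $g_*$, and we make no claim about $V_T$.

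Fix a POMDP in $\mathcal P_\alpha$ with $\alpha<1$. Then $\beta$ is summable. By Lemma 4.2 the hidden chain under $\pi^r$ is irreducible and positive recurrent. It therefore has a positive stationary distribution $\nu$, and from any state the Cesàro averages of its laws converge to $\nu$ in total variation (see [14, Sections 1.7 and 1.10]).

We use random play as an approximate reset, following [6]. Let $h_j:=\lceil2^j/j^2\rceil$. A **restart of level $j$** plays $U$ random actions, where $U$ is uniform on $\{h_j+1,\dots,2h_j\}$. It **succeeds** if $K$ is entered within $h_j$ cycles. Call a state **$j$-shallow** if its depth is at most $2^{j+2}$.

**9.2 Lemma.** *There are numbers $\varepsilon_j$ and $\theta_j$, with $\sum_j4^j\varepsilon_j<\infty$ and $\theta_j\to0$, such that for large $j$ a level $j$ restart from any $j$-shallow state has the following properties. It fails with probability at most $\varepsilon_j$. If it succeeds, it ends at depth at most $2^{j-1}$. Its final state has a law within $\theta_j$ of $\nu$ in total variation.*

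**Proof.** By Lemma 4.1 the failure probability is at most $2\exp(-h_j\lambda_{2^{j+3}})$. This is at most $2\exp(-c2^{(1-\alpha)j}/j^2)$ for some $c>0$. After a success the depth is at most $n_0+2h_j\le2^{j-1}$. Given the time and place of entry into $K$, the number of remaining actions is uniform on $h_j$ consecutive integers. The final law is then a Cesàro average from a state of the finite set $K$, followed by further steps of the chain. Those steps cannot increase the distance from $\nu$. □

Restarts of one fixed length are not enough, as after a rare failure the agent may be too deep for them ever to work again. We nest restarts of all lengths, in a pattern like that of [13].

Let $\eta_k:=\sum_{i\ge k}2^{1-i}h_i$, which tends to zero. A **scheme** is a pair $(k,f)$ with $\eta_k\le1$, where $f$ is a deterministic policy that plays a fixed default action at all but finitely many histories. There are countably many schemes. Each defines routines $Q_k,Q_{k+1},\dots$ as follows:

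- $Q_k$ is a restart of level $k$, followed by $2^k$ cycles of $f$ begun afresh;
- for $j>k$, $Q_j$ is a restart of level $j$, followed by two runs of $Q_{j-1}$.

A run of $Q_j$ lasts at most $(1+\eta_k)2^j\le2^{j+1}$ cycles. Its **score** is its total reward divided by $(1+\eta_k)2^j$. The score lies in $[0,1]$ and is at most the run's average reward.

**9.3 Lemma.** *For every $\varepsilon>0$ there is a scheme $(k,f)$ such that, for all $j\ge k$, the routine $Q_j$ has expected score at least $g_*-\varepsilon$ from every $j$-shallow state.*

**Proof.** Let $v<g_*$. There are a policy $\pi$ and numbers $B$ and $p>0$ such that, from $s_0$, with probability at least $p$,

$$\sum_{i\le t}r_i\ge vt-B\qquad\text{for all }t. \tag{4}$$

Consider a policy that makes repeated attempts. Each attempt is a restart of level $\lceil\log_2(t_0+2)\rceil$, where $t_0$ is the time elapsed, followed by a fresh run of $\pi$ that is abandoned when (4) fails for it. Fix any initial state. By Lemma 9.2, every sufficiently late attempt has conditional probability at least $p\nu(s_0)/2$ of lasting forever. So with probability 1 some attempt does, and the lower limit of the average reward is at least $v$.

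Start this policy from $\nu$. By Fatou's lemma, for all large $k$ its expected average reward over $2^k$ cycles is at least $v-\varepsilon/4$. Some deterministic policy does as well. Changing that policy to the default action outside a sufficiently large finite set of histories costs at most another $\varepsilon/4$. Call the result $f$.

From a $k$-shallow state, $Q_k$ has expected reward at least $2^k(v-\varepsilon/2-\theta_k)$. For $j>k$, suppose that the opening restart of $Q_j$ succeeds. Then both runs of $Q_{j-1}$ begin at depth at most $2^{j-1}+2^j$, which is $(j-1)$-shallow. By induction, from a $j$-shallow state $Q_j$ has expected reward at least

$$2^j\Big(v-\frac\varepsilon2-\theta_k-\sum_{i=k+1}^j\varepsilon_i\Big).$$

Now take $v$ close to $g_*$ and $k$ large. □

**9.4 Theorem.** *There is one policy for which, in every POMDP in $\bigcup_{\alpha<1}\mathcal P_\alpha$,*

$$\liminf_T\frac1T\sum_{t\le T}r_t=g_*\qquad\text{with probability 1}.$$

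*If $\alpha\ge1$, no policy has this property throughout $\mathcal P_\alpha$.*

**Proof.** Every MDP is a POMDP, and $\lceil\log_A(n+2)\rceil\ge\lfloor\log_An\rfloor+1$. The second claim thus follows from Theorem 7.3 and the calculation in Corollary 8.2.

For the first claim, let episode $e$ last exactly $4^e$ cycles, cutting off whatever is in progress at its end. The episode opens with restarts of levels $2e,2e-1,\dots,e+1$, which take $O(4^e/e^2)$ cycles in all. The policy then lists all pairs $(a,v)$ in order of decreasing $v$. Here $v\in\{0,\frac1e,\dots,1\}$, and $a$ ranges over those of the first $e$ schemes that have $k\le e$. For the finitely many $e$ with no such scheme, it acts arbitrarily.

With the current pair, the policy plays batches of $e^4$ runs of the routine $Q_e$ of $a$. If a batch has mean score below $v$, it moves to the next pair. A pair with $v=0$ is never abandoned, so the list does not run out.

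Fewer than $4^e$ cycles precede episode $e$, so it begins in a $2e$-shallow state. For large $e$, each successful opening restart leaves a state that is shallow enough for the next. A run of $Q_e$ whose first restart succeeds ends at depth at most $2^{e-1}+2^{e+1}$, which is $e$-shallow. So all runs in the episode begin in $e$-shallow states, except with probability $\sum_{j>e}\varepsilon_j+4^e\varepsilon_e$. This is summable in $e$.

Fix $\varepsilon>0$ and a scheme $a^*$ from Lemma 9.3, which is listed for all large $e$. Consider a batch of $a^*$, and count a run as scoring 1 if it begins in a state that is not $e$-shallow. By the Azuma–Hoeffding inequality, the mean score falls below $g_*-\varepsilon-1/e$ with probability at most $\exp(-2e^2)$. There are at most $4^e$ batches in the episode, so these probabilities are also summable.

With probability 1, then, for all large $e$ no completed batch of $a^*$ scores below $g_*-\varepsilon-1/e$. The policy therefore never reaches a pair with $v<g_*-\varepsilon-2/e$. At most $e(e+1)$ batches miss their target, at most one is unfinished, and each lasts at most $e^42^{e+1}$ cycles. Hence for every $t\le4^e$, the first $t$ cycles of the episode earn at least

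$$(g_*-\varepsilon-2/e)\,t-O(4^e/e^2).$$

The previous episode lasted $4^{e-1}$ cycles, so the error terms are negligible compared with the time elapsed. The lower limit of the average reward is thus at least $g_*-\varepsilon$ for every $\varepsilon>0$. By the definition of $g_*$, it exceeds $g_*$ with probability zero. □

## References

[1] S. Adler and V. Subramanian. Bayesian learning of optimal policies in Markov decision processes with countably infinite state-space. In *NeurIPS*, 2023.

[2] V. Boone. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064, 2025.

[3] V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234, 2024.

[4] D. P. de Farias and N. Megiddo. Combining expert advice in reactive environments. *Journal of the ACM*, 53(5), 2006.

[5] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*. North-Holland, 1975.

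[6] E. Even-Dar, S. M. Kakade and Y. Mansour. Reinforcement learning in POMDPs without resets. In *IJCAI*, 2005.

[7] O. Hernández-Lerma. *Adaptive Markov Control Processes.* Springer, 1989.

[8] M. Hutter. Self-optimizing and Pareto-optimal policies in general environments based on Bayes-mixtures. In *COLT*, 2002.

[9] T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11, 2010.

[10] S. Koenig and R. G. Simmons. Complexity analysis of real-time reinforcement learning. In *AAAI*, 1993.

[11] T. L. Lai and S. Yakowitz. Machine learning and nonparametric bandit theory. *IEEE Transactions on Automatic Control*, 40(7), 1995.

[12] S. Legg and M. Hutter. Ergodic MDPs admit self-optimising policies. Technical Report IDSIA-21-04, 2004.

[13] M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47(4), 1993.

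[14] J. R. Norris. *Markov Chains.* Cambridge University Press, 1997.

[15] D. Ryabko and M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science*, 405(3), 2008.

[16] E. Todorov. Linearly-solvable Markov decision problems. In *NIPS*, 2006.

[17] G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
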